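# Conditional Means Identify Invertible Mixtures of Seven or More Independent Zero-Mean Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a linear output over its own positive support is a first-order statistic that requires neither prewhitening nor knowledge of the sources. This paper proves that these conditional means, taken over all outputs, identify an invertible mixture of $n\ge7$ independent zero-mean sources, at most one of which is Gaussian. No symmetry, density or second moment is assumed. The statement is false for $n=2,3$. For sources without atoms, it yields a consistent, fully blind estimator. A second theorem identifies the mixing matrix of $m\ge n$ independent zero-mean non-Gaussian sources observed by $n$ sensors in Gaussian noise of unknown covariance. It requires $n\ge12(m-n)+33$, mixing vectors in general position, and either nonsingular noise or bounded source densities. Under these conditions the directions of the observations also suffice, so every sample may carry an arbitrary unknown positive gain.

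*Keywords:* Independent component analysis, conditional statistics, identifiability, Darmois–Skitovich theorem.

## 1. Introduction

Independent component analysis (ICA) rests on the Darmois–Skitovich theorem, by which the distribution of the observations determines the mixing directions of non-Gaussian sources [1–3]; see [4, 5] for recent accounts. Moment and cumulant tensors extend identifiability to certain dependent sources [6, 7]. First-order statistics have played a more limited role. Zarzoso, Martín-Clemente and Hornillo-Mellado [8] extract a source with one conditional mean, given whitened data and the positive support of that source, and leave the fully blind case open. The mean absolute value of a whitened output was later shown to be stationary at the sources under suitable conditions [9]. It has also served to orthogonalize heavy-tailed mixtures ahead of a fourth-order method [10]. These works do not decide whether first-order statistics alone determine the mixture. The closest published uniqueness results appear to be characterizations of the Gaussian law, by rotation invariance of an absolute moment (Braverman, see [11, Sec. 4.2]) or of the direction of the observation (Letac [12]).

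The present work answers this question affirmatively for seven or more sources, under the usual assumptions of ICA. Section 2 states the result and Section 3 proves it. The main difficulty is that these statistics see only weighted averages along lines through the origin, and such averaging destroys the product structure used in the classical proofs. Section 4 treats noise, additional sources and unknown gains. Section 5 derives a blind estimator and gives a low-dimensional counterexample. The scope of the results is discussed in Section 6, and Section 7 concludes.

## 2. Identifiability Based on the Conditional Mean

Consider the model

$$\mathbf x=\mathbf A\mathbf s \tag{1}$$

with $\mathbf A\in\mathbb R^{n\times n}$ invertible, and the following assumptions:

A1) The sources are integrable, have zero mean and are not almost surely zero.

A2) The sources are mutually independent.

A3) At most one source is Gaussian.

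For $\mathbf w\ne\mathbf 0$, define the conditional mean of the output $y=\mathbf w^{\mathrm T}\mathbf x$ by

$$\alpha_{\mathbf x}(\mathbf w)=\mathrm E\{y\mid y>0\}. \tag{2}$$

This is the inner product of $\mathbf w$ with the vector $\mathrm E\{\mathbf x\mid y>0\}$ used in the iteration of [8]. Two matrices are called *equivalent* if they differ only in the order and nonzero scaling of their columns. Tildes refer to a competing model.

**Theorem 1.** *Let $n\ge7$. Let $\mathbf x=\mathbf A\mathbf s$ satisfy A1–A3 and $\tilde{\mathbf x}=\tilde{\mathbf A}\tilde{\mathbf s}$ satisfy A1–A2, with both matrices invertible. If $\alpha_{\mathbf x}=\alpha_{\tilde{\mathbf x}}$, then $\mathbf A$ and $\tilde{\mathbf A}$ are equivalent, and $\mathbf x$ and $\tilde{\mathbf x}$ have the same distribution.*

Independence is essential: multiplying $\mathbf x$ by any independent positive variable of mean one leaves (2) unchanged.

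The rest of this section collects the tools. Put

$$\chi_z^+(u)=|u|^z,\qquad \chi_z^-(u)=\operatorname{sgn}(u)|u|^z,\qquad M_u^\pm(z)=\mathrm E\{\chi_z^\pm(u)\},$$

where every power of zero is taken to be zero. We use the following standard facts.

**F1.** The integrals of $\chi^+_z$ and $\chi^-_z$, for $z$ on a vertical line of absolute convergence, determine respectively the even and odd parts of a finite signed measure on $\mathbb R\setminus\{0\}$. This is Fourier uniqueness in $\log|u|$. By analyticity, a real interval of exponents also suffices.

**F2.** For integrable $u$, the functions $M_u^\pm$ are continuous on $0\le\operatorname{Re}z\le1$ and analytic inside. By the identity theorem and Schwarz reflection, each is either identically zero or nonzero on a dense open subset of every vertical line of this closed strip. Moreover, $M_u^+\equiv0$ only if $u=0$ almost surely, and $M_u^-\equiv0$ exactly when $u$ is symmetric.

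**F3 (Pexider's equation).** Let $f_1,f_2,f_3$ be continuous and vanish at zero, and let $b_1b_2b_3\neq0$. If $\sum f_j(w_j)=0$ for all small $\mathbf w$ with $\sum b_jw_j=0$, then each $f_j$ is linear near zero.

We also need a global version. Let $f,g$ be continuous on dense open sets $U,V\subset\mathbb R$, and suppose $f(\tau)+g(\sigma)=h(\tau+\sigma)$ whenever $\tau+\sigma$ lies in the dense domain of $h$. Then all three functions are affine. Indeed, by continuity $f(\tau)+g(\sigma)$ depends only on $\tau+\sigma$ throughout $U\times V$. Since $U+V=\mathbb R$, first $h$ and then $f,g$ extend continuously to $\mathbb R$, where the usual result applies.

**F4 (Marcinkiewicz, Cramér).** If the logarithm of a characteristic function is a polynomial near zero, the law is Gaussian. If a sum of independent variables is Gaussian, so is each term [1, 5].

**F5.** Let $\lambda_j$ be finitely many nonzero, pairwise nonproportional linear functionals, and let the $f_j$ be continuous. If $\sum f_j\circ\lambda_j$ is a polynomial near the origin, then each $f_j$ is a polynomial near zero. This is the finite-difference lemma behind the Darmois–Skitovich theorem [1, Sec. 1.5].

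Below, $f$ has *degree* $p$ if $f(t\mathbf x)=t^pf(\mathbf x)$ for $t>0$ and $f(\mathbf 0)=0$. The even case of the next lemma is essentially [13, Theorem 2].

**Lemma 1.** *Let $\mathbf x,\tilde{\mathbf x}$ be zero-mean vectors, neither concentrated on a hyperplane, with $\alpha_{\mathbf x}=\alpha_{\tilde{\mathbf x}}$. Put $\omega=P(\mathbf x\ne\mathbf 0)/P(\tilde{\mathbf x}\ne\mathbf 0)$. Then*

$$\mathrm E\{f(\mathbf x)\}=\omega\,\mathrm E\{f(\tilde{\mathbf x})\} \tag{3}$$

*for every $f$ that is integrable under both laws and is either even of degree one or odd of degree zero.*

**Proof.** Since $y$ has zero mean, $\alpha_{\mathbf x}(\mathbf w)=\mathrm E|y|/(2P(y>0))$. The sum and difference of $1/\alpha_{\mathbf x}(\mathbf w)$ and $1/\alpha_{\mathbf x}(-\mathbf w)$ are therefore $2P(y\ne0)/\mathrm E|y|$ and $2\mathrm E\{\operatorname{sgn}y\}/\mathrm E|y|$. By Fubini's theorem, $P(y\ne0)=P(\mathbf x\ne\mathbf 0)$ for almost every $\mathbf w$. Hence (3) holds for $|\mathbf w^{\mathrm T}\mathbf x|$ and $\operatorname{sgn}(\mathbf w^{\mathrm T}\mathbf x)$, for almost every $\mathbf w$.

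Integrate these identities against spherical harmonics in $\mathbf w$. The Funk–Hecke multipliers of $|t|$ are nonzero at all even orders, and those of $\operatorname{sgn}t$ at all odd orders [14, Sec. 3.4]. This gives (3) when the restriction of $f$ to the sphere is a harmonic of the appropriate parity. Harmonics determine finite measures on the sphere, so the claim follows. $\square$

The next lemma adapts Kotlarski's ratio argument [15]. It recovers distributions once the two models share some independence.

**Lemma 2.** *In the setting of Lemma 1, let $\mathbf W_a$ be nonzero matrices such that the vectors $\mathbf W_a\mathbf x$ are mutually independent, and so are the vectors $\mathbf W_a\tilde{\mathbf x}$.*

*(a) If there are three matrices, then $\|\mathbf W_a\mathbf x\|\overset{d}{=}\omega\|\mathbf W_a\tilde{\mathbf x}\|$ for each $a$.*

*(b) If there are two, $\omega=1$ and $\|\mathbf W_2\mathbf x\|\overset{d}{=}\|\mathbf W_2\tilde{\mathbf x}\|$, then $\mathbf W_1\mathbf x\overset{d}{=}\mathbf W_1\tilde{\mathbf x}$.*

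**Proof.** (a) For $0<z<1$, let $g_a(z)=\log(\mathrm E\|\mathbf W_a\mathbf x\|^z/\mathrm E\|\mathbf W_a\tilde{\mathbf x}\|^z)$. Eqn. (3) with $f=\prod_a\|\mathbf W_a\mathbf x\|^{z_a}$ gives $\sum g_a(z_a)=\log\omega$ whenever $\sum z_a=1$. Differentiating, $g_a(z)=\theta z+\kappa_a$ with $\theta+\kappa_1+\kappa_2+\kappa_3=\log\omega$. Using only two factors gives $\theta+\kappa_a+\kappa_{a'}=\log\omega$ for $a\neq a'$. Thus $\kappa_a=0$ and $\theta=\log\omega$, and F1 applies.

(b) Let $u$ be a linear form in $\mathbf W_1\mathbf x$. Apply (3) to $\chi^+_{i\tau}(u)\|\mathbf W_2\mathbf x\|^{1-i\tau}$ and to $\chi^-_{i\tau}(u)\|\mathbf W_2\mathbf x\|^{-i\tau}$. By F2, the common factor cancels for a dense set of $\tau$, so $M_u^\pm=M_{\tilde u}^\pm$. Then $u\overset{d}{=}\tilde u$ by F1, and the Cramér–Wold theorem concludes. $\square$

## 3. Theoretical Identifiability Analysis

This section proves Theorem 1 by finding three groups of outputs that are independent in both models.

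Multiplying by $\mathbf A^{-1}$, we may assume $\mathbf x=\mathbf s$ and $\tilde{\mathbf x}=\mathbf B\tilde{\mathbf s}$. Fix a column $\mathbf b$ of $\mathbf B$ and the corresponding row $\mathbf c^{\mathrm T}$ of $\mathbf B^{-1}$. Call $\mathbf w$ a *null vector*, and $u=\mathbf w^{\mathrm T}\mathbf s$ a *null form*, if $\mathbf w\ne\mathbf 0$ and $\mathbf w^{\mathrm T}\mathbf b=0$. Their *support* is $\{j:w_j\ne0\}$. Forms with disjoint supports are called disjoint. Every pair of indices carries a null form. Put

$$\xi=\mathbf c^{\mathrm T}\mathbf s,\qquad R_u^\pm(z)=\mathrm E\{\xi\chi_z^\pm(u)\}.$$

The starting point is the cancellation used in Proposition 1 of [8]. In the competing model, $\mathbf c^{\mathrm T}\tilde{\mathbf x}$ is a zero-mean source, independent of the family of all outputs $\mathbf w^{\mathrm T}\tilde{\mathbf x}$ with $\mathbf w$ null.

Take disjoint null forms $u_a$, imaginary exponents $z_a$ with sum zero, and signs $\epsilon_a$ of which exactly one is negative. The function $\xi\prod_a\chi^{\epsilon_a}_{z_a}(u_a)$ is even of degree one, so its mean vanishes by (3). Splitting $\xi$ according to the supports and using A1–A2,

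$$0=\mathrm E\Big\{\xi\prod_a\chi^{\epsilon_a}_{z_a}(u_a)\Big\}=\sum_aR^{\epsilon_a}_{u_a}(z_a)\prod_{a'\ne a}M^{\epsilon_{a'}}_{u_{a'}}(z_{a'}). \tag{4}$$

For two disjoint null forms $u,v$, this reads

$$R_v^-(i\tau)M_u^+(-i\tau)+M_v^-(i\tau)R_u^+(-i\tau)=0. \tag{5}$$

If $b_j=0$, eqn. (4) with the single form $s_j$ gives $c_j\mathrm E|s_j|=0$. This argument does not use A3, so exchanging the models gives the converse implication. Hence **$\mathbf b$ and $\mathbf c$ have the same support**, denoted $\mathcal K$.

Let $\phi_j$ be the characteristic function of $s_j$. Near zero, write $\log\phi_j=\ell_j+i\vartheta_j$ and $\psi_j=(\log\phi_j)'$. The real functions $\ell_j$ and $\vartheta_j$ are $C^1$, respectively even and odd, and $\psi_j(0)=0$ by A1. Define

$$L(\mathbf w)=\sum_jc_j\ell_j'(w_j),\qquad N(\mathbf w)=\sum_jc_j\vartheta_j'(w_j),\qquad\Theta(\mathbf w)=\sum_j\vartheta_j(w_j).$$

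We call $\mathbf w$ *small* if it lies in a fixed cube centered at the origin on which these functions are defined and $|\Theta|<1$. They are additive over disjoint vectors, $L$ and $\Theta$ are odd, and $N$ is even. For $v=\mathbf w^{\mathrm T}\mathbf s$,

$$i\,\mathrm E\{\xi e^{iv}\}=\big(L(\mathbf w)+iN(\mathbf w)\big)\prod_j\phi_j(w_j). \tag{6}$$

Suppose that a null form $v$ is disjoint from a null form $u$, and that either $v$ is symmetric or $R_u^+\equiv0$. Then (5) and F2 give $R_v^-\equiv0$, so $\mathrm E\{\xi\sin v\}=0$ by F1. For small $\mathbf w$, the real part of (6) becomes

$$L(\mathbf w)\cos\Theta(\mathbf w)=N(\mathbf w)\sin\Theta(\mathbf w). \tag{7}$$

Several arguments will end by contradicting the following observation.

**(G)** *$L$ cannot vanish on all small null vectors carried by three given indices of $\mathcal K$.*

Otherwise F3 would make the three functions $\ell_j$ quadratic near zero. Since $e^{2\ell_j}$ is the characteristic function of the difference of two independent copies of $s_j$, F4 would give three Gaussian sources.

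**Lemma 3.** *If $3\le|\mathcal K|<n$, then $|\mathcal K|\le4$, and $\mathcal K$ consists of all the asymmetric sources, possibly together with the Gaussian source.*

**Proof.** For $j\notin\mathcal K$, the source $s_j$ is a null form independent of $\xi$, so $R_{s_j}^\pm\equiv0$. Hence (7) holds for all small null vectors carried by $\mathcal K$.

*Step 1: $|\mathcal K|\le4$.* Put $r=N/\cos\Theta$, an even function. By (7), $L=r\sin\Theta$ and $N=r\cos\Theta$ on these null vectors. For two disjoint such vectors $\mathbf w_1,\mathbf w_2$, eqn. (7) at $\mathbf w_1\pm\mathbf w_2$ reduces to

$$r(\mathbf w_2)\sin\Theta(\mathbf w_1)\pm r(\mathbf w_1)\sin\Theta(\mathbf w_2)=0.$$

Thus $N(\mathbf w_2)\sin\Theta(\mathbf w_1)=0$. By (7) and (G), every triple in $\mathcal K$ carries a small null vector with $\Theta\ne0$.

If $|\mathcal K|\ge5$, it follows that $N$ vanishes on small null vectors carried by any pair in $\mathcal K$. The even functions $\nu_j(t)=c_j\vartheta_j'(t/b_j)$ then satisfy $\nu_j+\nu_k=0$ near zero for all distinct $j,k\in\mathcal K$, so they all vanish there. Hence $N$, and by (7) also $L$, vanishes on null vectors near the origin carried by $\mathcal K$. This contradicts (G), applied on a smaller cube.

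*Step 2: sources outside $\mathcal K$ are symmetric.* Suppose $s_j$ is asymmetric with $j\notin\mathcal K$. Eqn. (5) with $v=s_j$ gives $R_u^+\equiv0$ for every null form $u$ carried by $\mathcal K$. We already have $R_u^-\equiv0$. By F1 and $\mathrm E\{\xi\}=0$, we get $\mathrm E\{\xi e^{iu}\}=0$. Then (6) contradicts (G).

*Step 3: a symmetric source in $\mathcal K$ is Gaussian.* Relabel and rescale the sources so that this source is $s_3$ and $b_1=b_2=b_3=1$. Then $\vartheta_3=0$. With $L_j=c_j\ell_j'$, eqn. (7) at $(t,\pm h,-t\mp h)$ reads

$$L_1(t)\pm L_2(h)-L_3(t\pm h)=\big(\nu_1(t)+\nu_2(h)\big)\tan\big(\vartheta_1(t)\pm\vartheta_2(h)\big).$$

Since $\vartheta_2(h)=o(h)$, subtraction gives

$$L_3(t+h)-L_3(t-h)=2L_2(h)+o(h),$$

uniformly for small $t$. Integrate over $t\in[0,a]$, divide by $2h$ and let $h\to0$. The left side tends to $L_3(a)$. Hence $L_2(h)/h$ has a limit $\lambda$, and $L_3(a)=\lambda a$. By F4, $s_3$ is Gaussian. $\square$

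Full supports lead to a Cauchy equation whose solutions correspond to Gaussian and centered gamma laws. This step is in the spirit of the characterizations of these laws through the sample mean [1, 16].

**Lemma 4.** *At most one column of $\mathbf B$ has full support.*

**Proof.** Let $|\mathcal K|=n$. Every triple carries an asymmetric null form. Otherwise both (7) and $\Theta=0$ would hold on its small null vectors, contradicting (G).

Write $\gamma_u^\pm(\tau)=R_u^\pm(i\tau)/M_u^\pm(i\tau)$. Let $v$ be an asymmetric null form carried by a triple. Since $n\ge7$, there are two disjoint null forms $u_1,u_2$ outside this triple. With $h(\tau)=-\gamma_v^-(-\tau)$, eqns. (4)–(5) give

$$\gamma_{u_1}^+(\tau)+\gamma_{u_2}^+(\sigma)=h(\tau+\sigma),\qquad\gamma_{u_1}^+=\gamma_{u_2}^+=h,$$

wherever the terms are defined. By F2 and F3, $h$ is affine and additive, so $h(\tau)=i\theta\tau$ for some $\theta\in\mathbb C$. By (5), every null form $u$ disjoint from $v$ has $\gamma_u^+(\tau)=i\theta\tau$.

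Any two pairs of indices avoid a common triple. Therefore $\theta$ is the same for all pairs, and consequently for all choices of $v$.

Now let $u$ be any null form carried by a triple. Apply (5) once with a disjoint asymmetric form on a triple, and once with a disjoint form on a pair. This gives $R_u^\pm(i\tau)=i\theta\tau M_u^\pm(i\tau)$ for both signs. Fourier inversion in $\log|u|$ yields

$$\mathrm E\{\xi f(u)\}=\theta\,\mathrm E\{uf'(u)\},\qquad f\in C_c^\infty(\mathbb R\setminus\{0\}).$$

Take $f(u)=(e^{iu}-1)\eta(\varepsilon\log|u|)$, with $\eta$ smooth, compactly supported and equal to one near zero. As $\varepsilon\to0$, dominated convergence gives $\mathrm E\{\xi e^{iu}\}=i\theta\,\mathrm E\{ue^{iu}\}$. Thus

$$\sum_j(c_j-i\theta w_j)\psi_j(w_j)=0$$

for all small null vectors carried by a triple. By F3, $(c_j-i\theta t)\psi_j(t)=\lambda_jt$ near zero, for every $j$. Here $\lambda_j\ne0$ by A1, and $\theta\ne0$ by A3.

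The affine function $t/\psi_j(t)$ has root $c_j/(i\theta)$, and this root depends only on the law of $s_j$. So the source laws determine $\mathbf c$ up to a scalar. Two rows of $\mathbf B^{-1}$ cannot be proportional. $\square$

**Proof of Theorem 1.** A row of $\mathbf B^{-1}$ has the same support as its corresponding column of $\mathbf B$ and is orthogonal to the other columns. Hence the supports of two different columns never share exactly one index. In particular, a support of size at most two is contained in every other support that it meets.

By Lemma 3, the supports with $3\le|\mathcal K|<n$ are nested and have at most four elements. The maximal sets among the non-full supports, which we call *blocks*, are therefore disjoint. All have at most two elements, except possibly one with three or four.

Suppose one column has full support, with corresponding row $\mathbf c^{\mathrm T}$. By Lemma 4, the other $n-1$ columns lie in blocks. They are linearly independent and orthogonal to $\mathbf c$, so a block of size $k$ contains at most $k-1$ of them. This forces a single block and $n-1\le3$, a contradiction.

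Thus every column lies in a block, and the blocks cover all indices because $\mathbf B$ is invertible. Since $n>4+2$, there are at least three blocks. Merge them into three groups, with coordinate projections $\mathbf W_a$. These groups are independent in both models.

By Lemma 2(a), $P(\mathbf W_a\mathbf x=\mathbf 0)=P(\mathbf W_a\tilde{\mathbf x}=\mathbf 0)$. Multiplying over $a$ gives $\omega=1$. Lemma 2(b), applied to each group, now gives $\mathbf s\overset{d}{=}\mathbf B\tilde{\mathbf s}$.

Finally, $\mathbf B^{-1}\mathbf s$ has independent components. Under A1–A3, the classical identifiability theorem [2, 3] says that an invertible matrix with this property is a scaled permutation. $\square$

## 4. Noise, Additional Sources and Unknown Gains

Consider now

$$\mathbf x=\mathbf A\mathbf s+\mathbf g, \tag{8}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in\mathbb R^{n\times m}$ has rank $n$, and $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $\mathbf s$. We introduce two further assumptions:

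A4) Either $\boldsymbol\Sigma$ is nonsingular or all sources have bounded densities.

A5) No source is Gaussian, and any $n$ columns of $\mathbf A$ are linearly independent.

**Theorem 2.** *Let $\mathbf x,\tilde{\mathbf x}$ follow (8) with $m$ sources each, possibly different noise covariances, and assumptions A1, A2 and A4. Suppose that*

$$\alpha_{\mathbf x}=\alpha_{\tilde{\mathbf x}}\qquad\text{or}\qquad \mathbf x/\|\mathbf x\|\overset{d}{=}\tilde{\mathbf x}/\|\tilde{\mathbf x}\|. \tag{9}$$

*Then $\mathbf A$ and $\tilde{\mathbf A}$ are equivalent in each of the following cases:*

*(i) $m=n\ge6$, and both models are noiseless and satisfy A3;*

*(ii) $n\ge12(m-n)+33$, and both models satisfy A5.*

We assume A1, A2, A4 and (9) throughout this section.

Any linearly independent outputs have a bounded joint density. If the noise is nonsingular, condition on the sources to see this. Otherwise, condition on everything except a set of sources that the outputs map invertibly. Hence $\omega=1$, and $\prod_a|u_a|^{-\beta_a}$ is integrable for such outputs when $0\le\beta_a<1$.

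Also, $|\xi||u|^{-\beta}$ is integrable for any outputs $\xi$ and $u\ne0$ and any $0\le\beta<1$. For a source term $s_j$ of $\xi$, either $u$ is a multiple of $s_j$ or it has a uniformly bounded density given $s_j$. For the noise term, use Hölder's inequality.

Under the second alternative in (9), eqn. (3) holds for all integrable $f$ of degree zero, of either parity. Lemma 2 remains valid with an unspecified constant $\rho>0$ in place of $\omega$ in (a). For (a), use real exponents near zero with sum zero, and note that $g_a(0)=0$. For (b), use the exponent $-i\tau$ with both signs.

The *support* of $\mathbf w$ in model (8) is $\{j:\mathbf a_j^{\mathrm T}\mathbf w\ne0\}$. Call $\mathbf v,\mathbf w$ *separated* in this model if their supports are disjoint and $\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf w=0$. Pairwise separated vectors give mutually independent outputs.

**Lemma 5.** *Let $\mathcal V$ be the space of vectors separated from $\mathbf c$ in the first model. Let $\mathbf w_1,\mathbf w_2,\mathbf w_3\in\mathcal V$ be nonzero and pairwise separated in the second model. If $\mathbf v\in\mathcal V$ is separated from $\mathbf w_1$ in the second model, then*

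$$\mathrm E\{\mathbf c^{\mathrm T}\tilde{\mathbf x}\mid\mathbf v^{\mathrm T}\tilde{\mathbf x}\}=0.$$

**Proof.** Put $\xi=\mathbf c^{\mathrm T}\tilde{\mathbf x}$, $u_a=\mathbf w_a^{\mathrm T}\tilde{\mathbf x}$ and $v=\mathbf v^{\mathrm T}\tilde{\mathbf x}$, and define $R^\pm$ as before. For $z_a\in(-1,0)$ with sum $-1$, the function $\xi\prod_a|u_a|^{z_a}$ is odd of degree zero. Its counterpart in the first model has zero mean by independence.

Split the source part of $\xi$ according to the supports, and project its noise part on the uncorrelated noise parts of the $u_a$. This shows that the function is integrable in the second model and, by (3), that (4) holds for these exponents with all signs positive.

With $\gamma_a=R_{u_a}^+/M_{u_a}^+$, we obtain $\sum\gamma_a(z_a)=0$. Differentiating, $\gamma_a(z)=\theta z+\kappa_a$ with $\kappa_1+\kappa_2+\kappa_3=\theta$. The same identity with two factors gives $\kappa_a+\kappa_{a'}=\theta$ for $a\ne a'$. All four constants therefore vanish, so $R_{u_1}^+\equiv0$.

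Now apply the two-factor identity to $v$ and $u_1$. The function $\xi\chi_z^+(v)|u_1|^{-1-z}$ gives $R_v^+\equiv0$. To obtain $R_v^-\equiv0$, use $\xi\chi_{i\tau}^-(v)|u_1|^{-i\tau}$ under the first alternative in (9), and $\xi\chi_z^-(v)|u_1|^{-1-z}$ under the second. Fact F1 concludes. $\square$

Put $d=m-n$, and let $\mathcal Z_{\mathcal S}$ be the space of vectors with support in $\mathcal S$. Under A5, for $|\mathcal S|\ge d$, this space has dimension $|\mathcal S|-d$. Moreover, any $|\mathcal S|-d$ of the functionals $\mathbf a_j^{\mathrm T}$, $j\in\mathcal S$, are linearly independent on it.

**Lemma 6.** *Assume A5 for both models. If the support of $\mathbf c$ has at most $k$ elements in the first model and $n\ge3k+2d+10$, then it has at most $2k+2$ elements in the second.*

**Proof.** The space $\mathcal V$ has codimension at most $r=k+1$, and $m\ge3r+3d+7$. Let $\mathcal T$ be any index set whose complement has $r+d+2$ elements, and let $\mathbf v\in\mathcal Y=\mathcal V\cap\tilde{\mathcal Z}_{\mathcal T}$.

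Work in the second model. By counting dimensions, the complement of $\mathcal T$ carries a nonzero $\mathbf w_1\in\mathcal V$ separated from $\mathbf v$. Two further disjoint index sets, of sizes $r+d+2$ and $r+d+3$, carry nonzero $\mathbf w_2,\mathbf w_3\in\mathcal V$ that complete a pairwise separated triple.

Let $\mathcal T_0$ be the part of the support of $\mathbf c$ lying in $\mathcal T$. By Lemma 5, the derivative along $\mathbf c$ of the characteristic function of $\tilde{\mathbf x}$ vanishes on $\mathcal Y$. Thus, for small $\mathbf v\in\mathcal Y$,

$$\sum_{l\in\mathcal T_0}(\tilde{\mathbf a}_l^{\mathrm T}\mathbf c)\,\tilde\psi_l(\tilde{\mathbf a}_l^{\mathrm T}\mathbf v)=\mathbf c^{\mathrm T}\tilde{\boldsymbol\Sigma}\mathbf v.$$

By F4 and F5, each functional $\tilde{\mathbf a}_l^{\mathrm T}$, $l\in\mathcal T_0$, that is nonzero on $\mathcal Y$ is a multiple there of another one. Their rank on $\mathcal Y$ is thus at most $|\mathcal T_0|/2$. Their rank on $\tilde{\mathcal Z}_{\mathcal T}$ exceeds this by at most $r$, so

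$$\min(|\mathcal T_0|,\,|\mathcal T|-d)\le r+|\mathcal T_0|/2.$$

Since $|\mathcal T|>2r+2d$, this forces $|\mathcal T_0|\le2r$. As $\mathcal T$ was arbitrary, the whole support has at most $2r$ elements. $\square$

**Proof of Theorem 2.** (i) Use the notation of Section 3. A null form $v$ carried by a triple avoids some pair of indices, and this pair can be completed to three disjoint pairs. Lemma 5, with the models exchanged, gives $\mathrm E\{\xi\mid v\}=0$.

Taking $v=s_j$ shows that $b_j=0$ implies $c_j=0$, and the converse follows by symmetry. By (6) and (G), all column supports have at most two elements. As in the proof of Theorem 1, they form at least three blocks. Lemma 2 gives $\mathbf s\overset{d}{=}\rho\mathbf B\tilde{\mathbf s}$ for some $\rho>0$, and the classical theorem applies.

(ii) Let $\mathcal D(\mathbf c)$ be the space of vectors separated from $\mathbf c$ in both models. If $\mathbf c$ has a support of size at most $k\le3d+7$ in the first model, Lemma 6 applies and gives

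$$\operatorname{codim}\mathcal D(\mathbf c)\le3k+4. \tag{10}$$

*Step 1: three outputs independent in both models.* Choose $\mathbf w_1\ne\mathbf 0$ with a support of size $d+1$ in the first model. Take a set $\mathcal S$ of $3d+7$ other indices. The space $\mathcal Z_{\mathcal S}$ has dimension $2d+7$, and by Lemma 6 membership in $\mathcal D(\mathbf w_1)$ imposes at most $(2d+4)+2$ conditions on it. So it contains a nonzero $\mathbf w_2\in\mathcal D(\mathbf w_1)$.

By (10), $\mathcal D(\mathbf w_1)\cap\mathcal D(\mathbf w_2)$ has codimension at most $12d+32<n$, so it contains a nonzero $\mathbf w_3$. Lemma 2(a) gives $|\mathbf w_1^{\mathrm T}\mathbf x|\overset{d}{=}|\mathbf w_1^{\mathrm T}\tilde{\mathbf x}|$, after replacing $\tilde{\mathbf x}$ by $\rho\tilde{\mathbf x}$ under the second alternative in (9).

*Step 2: equality in law for small supports.* Let $\mathcal S$ now be any set of $d+3$ indices, and let $\mathbf v\in\mathcal Z_{\mathcal S}$ be nonzero. By (10), there is a nonzero $\mathbf u\in\mathcal D(\mathbf v)\cap\mathcal D(\mathbf w_1)$. Applying Lemma 2(b) to $(\mathbf u,\mathbf w_1)$ and then to $(\mathbf v,\mathbf u)$ gives $\mathbf v^{\mathrm T}\mathbf x\overset{d}{=}\mathbf v^{\mathrm T}\tilde{\mathbf x}$.

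*Step 3: matching the columns.* By Step 2,

$$\sum_{j\in\mathcal S}\log\phi_j(\mathbf a_j^{\mathrm T}\mathbf v)-\sum_l\log\tilde\phi_l(\tilde{\mathbf a}_l^{\mathrm T}\mathbf v)$$

is quadratic near the origin of $\mathcal Z_{\mathcal S}$. Group the nonzero functionals by proportionality on this space. A group containing no $\mathbf a_j^{\mathrm T}$ would, by F5 and F4, consist of Gaussian sources. Hence every $\tilde{\mathbf a}_l^{\mathrm T}$ restricts to a multiple of some $\mathbf a_j^{\mathrm T}$. Equivalently, any $n-3$ columns of $\mathbf A$ can be supplemented by one more column so that their span contains $\tilde{\mathbf a}_l$.

In particular, $\tilde{\mathbf a}_l=\sum_{j\in\mathcal J}\lambda_j\mathbf a_j$ with $|\mathcal J|=n-2$. Suppose two coefficients are nonzero. Remove their indices from $\mathcal J$, add one index outside $\mathcal J$, and supplement this set as above. We obtain a second expansion of $\tilde{\mathbf a}_l$ that omits at least one of the two indices. Together the expansions involve at most $n$ columns, contradicting A5.

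Every column of $\tilde{\mathbf A}$ is thus a multiple of a column of $\mathbf A$. By A5, this correspondence is a bijection. $\square$

## 5. Blind Estimation and a Counterexample

*Consistency.* Return to model (1), and normalize all true and candidate sources to have unit absolute mean. Given i.i.d. observations $\mathbf x(0),\dots,\mathbf x(T-1)$, define

$$J_T(\tilde{\mathbf x})=\sum_{f\in\{|\cdot|,\ \operatorname{sgn}\}}\int_{\|\mathbf w\|=1}\Big|\frac1T\sum_tf(\mathbf w^{\mathrm T}\mathbf x(t))-\mathrm E\{f(\mathbf w^{\mathrm T}\tilde{\mathbf x})\}\Big|\,\mathrm d\mathbf w.$$

The data enter only through the sizes of the positive and negative supports of the outputs, and the sums of the outputs over them.

**Corollary 1.** *Let $n\ge7$, and let the sources satisfy A1–A3 and have no atoms. Let $\hat{\mathbf x}_T=\hat{\mathbf A}_T\hat{\mathbf s}_T$ minimize $J_T$, to within $1/T$, over all normalized invertible models satisfying A1–A2. Then, almost surely, $\hat{\mathbf A}_T\to\mathbf A$ up to the order and signs of the columns.*

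**Proof.** The strong law of large numbers in $L^1$ gives $J_T(\mathbf x)\to0$. Hence the absolute means and sign means of the outputs of $\hat{\mathbf x}_T$ converge in $L^1(\mathrm d\mathbf w)$ to those of $\mathbf x$.

Jensen's inequality gives $\|\hat{\mathbf A}_T^{\mathrm T}\mathbf w\|_\infty\le\mathrm E|\mathbf w^{\mathrm T}\hat{\mathbf x}_T|$, so $\hat{\mathbf A}_T$ is bounded. Any subsequence therefore has a further subsequence along which $\hat{\mathbf A}_T\to\tilde{\mathbf A}$ and $\hat{\mathbf s}_T\to\tilde{\mathbf s}$ in law, where $\tilde{\mathbf s}$ has independent components. Put $\tilde{\mathbf x}=\tilde{\mathbf A}\tilde{\mathbf s}$.

For real numbers $q_l$,

$$0\le\sum_l|q_l|-\Big|\sum_lq_l\Big|\le2\sum_{k<l}|q_kq_l|^{1/2}.$$

When the $q_l$ are the source terms of $\mathbf w^{\mathrm T}\hat{\mathbf x}_T$, the right side is bounded in $L^2$. By uniform integrability,

$$\mathrm E|\mathbf w^{\mathrm T}\mathbf x|=\mathrm E|\mathbf w^{\mathrm T}\tilde{\mathbf x}|+\sum_l(1-\mathrm E|\tilde s_l|)\,|\mathbf w^{\mathrm T}\tilde{\mathbf a}_l|.$$

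The left side is positive for $\mathbf w\ne\mathbf 0$, so $\tilde{\mathbf A}$ is invertible. It is also differentiable there, because the sources have no atoms. By Fatou's lemma all terms on the right are convex, so each is differentiable there too.

This has two consequences. First, $\mathrm E|\tilde s_l|=1$, so the candidate sources are uniformly integrable along the subsequence and $\tilde{\mathbf s}$ satisfies A1. Second, $P(\mathbf w^{\mathrm T}\tilde{\mathbf x}=0,\ \tilde{\mathbf x}\ne\mathbf 0)=0$ for all $\mathbf w\ne\mathbf 0$. Taking $\mathbf w^{\mathrm T}\tilde{\mathbf x}=\tilde s_1$ and using independence gives $P(\tilde s_1=0)=0$. Thus no output has an atom at zero, and the sign means also pass to the limit.

It follows that $\alpha_{\tilde{\mathbf x}}=\alpha_{\mathbf x}$ almost everywhere, and everywhere by continuity. Theorem 1 and the normalization identify every subsequential limit $\tilde{\mathbf A}$. $\square$

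*Failure for two or three sources.* Let $u_1,u_2$ be uniform on $[-1,1]$, let $\varepsilon$ be a symmetric random sign, and let $r_k$ have the gamma law of shape $k$ and unit scale, all independent. The vector $\mathbf v=\frac12(u_1+u_2,\,u_1-u_2)$ is uniform on the unit $\ell_1$ ball. The density of $r_3\mathbf v$ at $\mathbf y$ is

$$\int_{\|\mathbf y\|_1}^\infty\frac1{2r^2}\,\frac{r^2e^{-r}}2\,\mathrm dr=\frac14e^{-|y_1|-|y_2|}.$$

So $\mathbf x=(r_3\mathbf v,\varepsilon)$ consists of independent Laplacian and Bernoulli sources, with mixing matrix $\mathbf I$. The vector $\tilde{\mathbf x}=3(\mathbf v,\varepsilon/r_4)$ mixes the independent sources $u_1,u_2,\varepsilon/r_4$ by a matrix not equivalent to $\mathbf I$.

Multiplying the density of $r_3$ by $r$ gives three times the density of $r_4$. Hence $\mathrm E|\mathbf w^{\mathrm T}\mathbf x|=\mathrm E|\mathbf w^{\mathrm T}\tilde{\mathbf x}|$ for all $\mathbf w$. All outputs are symmetric with no atom at zero, so $\alpha_{\mathbf x}=\alpha_{\tilde{\mathbf x}}$. Dropping the last coordinate gives an example with $n=2$.

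## 6. Discussion

The extractor of [8] relies on prewhitening and on prior knowledge of a positive support. Theorem 1 shows that, for $n\ge7$, neither is needed for identification. The conditional means determine the mixture even for skewed, discrete or infinite-variance sources.

The second alternative in (9) concerns observations $\rho(t)\mathbf x(t)$ with unknown gains $\rho(t)>0$. The gain may depend arbitrarily on the sample itself, as under automatic gain control or normalization to unit length. This differs from the common variance model in [6], where the scale factor is independent of the sources.

The results have limits. They do not decide the cases $n=4,5$, they cover $n=6$ only for bounded densities, and the constants in Theorem 2(ii) are not claimed to be optimal. Corollary 1 requires a global minimization and gives no rate or computational guarantee. In particular, it does not assert convergence of the iterative algorithm of [8].

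## 7. Conclusions

Conditional means identify every invertible mixture of seven or more independent zero-mean sources with at most one Gaussian. The proof transfers a zero-mean identity from one candidate model to the other and shows that the two must share three independent groups of outputs. Under the conditions of Theorem 2, the same principle handles Gaussian noise, a number of additional sources proportional to the number of sensors, and unknown gains. Open problems include the exact minimum number of sensors, more strongly underdetermined mixtures, and efficient first-order algorithms with the same generality.
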